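# How Informed Should Politicians Be? Targeted Benefits under Arbitrary Voter Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Senkov and Samsonov (2024) compare voter welfare when two candidates who promise local public goods know either everything or nothing about voters. In their model, with promises capped by the budget, we find the exact range of equilibrium welfare over all ways of informing the candidates. Unless the budget covers the whole electorate, neither extreme is optimal. One bit per voter for each candidate suffices to reach the optimum. The optimum always exceeds 15/16 of the surplus that a planner could create, and this constant is sharp. When the budget covers more than half of the voters, nothing does worse than full information, while a single shared income threshold yields the planner's allocation in every equilibrium.

**Keywords:** microtargeting; distributive politics; information design

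**JEL Classification Numbers:** D72, D82, D83.

## 1 Introduction

How much should candidates be allowed to learn about the people they court? Senkov and Samsonov (2024) study an Incumbent and a Challenger who compete by promising a local public good that poorer voters value more. Their main result ranks two scenarios: voters prefer fully informed politicians when the budget is below a threshold, and uninformed ones when it is above. A privacy rule, however, need not be all or nothing. It can release an income bracket and withhold the exact income, and it can give different lists to different campaigns.

We extend their comparison from two information structures to all of them. We keep their voters, payoffs and electoral rule, and we require promises to fit within the budget. A *data regime* assigns each voter one label for the Incumbent and one for the Challenger, and each politician can target only on the labels that she or he sees. We characterize the allocations that arise in pure-strategy equilibria. We then obtain closed forms for the highest and lowest voter welfare over all regimes and all equilibria, mixed ones included.

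Suppose first that the budget can serve more than half of the voters. Tell both politicians only whether a voter belongs to the poorest group that the budget can cover. In every equilibrium, the Incumbent then serves exactly this group, as a planner would. The poorest voters are partisans whose votes cannot be bought, but she cannot tell them apart from the swing voters she needs. Full information lets her drop them, and it yields the lowest welfare of any regime.

With a smaller budget, the planner's allocation may be out of reach, because a list with too few swing voters is not worth serving. The best regime then adds just enough swing voters to the Incumbent's list. Voters still receive more than 15/16 of the planner's surplus from the public good. By comparison, the better of the two original scenarios can deliver less than 26% of it.

For an example, take the valuation parameter used in the figures of Senkov and Samsonov and a budget that serves 60% of the voters. Their result recommends withholding the data, which yields 43% of the planner's surplus, against 16% under full information. Releasing one bit per voter yields 100%.

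Section 2 relates the results to earlier work, and Section 3 sets up the game. Section 4 states the results, the main one being Proposition 3. Section 5 discusses their limits. Appendix A contains the proofs, and Appendix B determines when the optimum can be reached with both politicians holding the same data.

## 2 Literature

The closest paper is Senkov and Samsonov (2024). The model, the classification of voters into swing voters and partisans, and the two benchmark outcomes are theirs. We know of no later work that treats intermediate information in their game. Their model builds on the theory of distributive politics in Myerson (1993), Dixit and Londregan (1996), and Lizzeri and Persico (2001). Those papers take as given which groups can be targeted, whereas here the groups are the object of choice.

Our question comes from information design. Bergemann, Brooks and Morris (2015) describe the welfare outcomes of all segmentations of a monopolist's market. Elliott, Galeotti, Koh and Li (2024) let a designer inform competing firms, and Augias, Ghersengorin and Barreto (2026) give the designer a redistributive goal. We borrow two ideas from this literature: pooling unattractive types with attractive ones, and using recommendations as signals (Kamenica and Gentzkow, 2011; Bergemann and Morris, 2016). The segmentation results do not carry over directly. A firm's profit adds up across consumers, while a candidate has a single budget and a payoff that jumps at a majority.

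Other work on targeting varies what *voters* know. Eguia and Nicolò (2019) show that a better-informed electorate can induce narrower spending and lower welfare. Titova (2025) and Eldar and Hidir (2025) study targeted campaign messages. We hold the voters' knowledge fixed and vary that of the politicians.

## 3 Model

### 3.1 Motivation

We have in mind a custodian of voter records who decides what each campaign may see. The custodian has no control over promises or spending. The release rule is public, and the campaigns have no other source of data.

### 3.2 Partially informed politicians

Voter types $t$ are uniform on $[0,1]$, with low types being poor and left-leaning. Voter $t$ gets $-(1-t)$ if the Incumbent (she) wins and $-t$ if the Challenger (he) wins. The voter gets a further $\alpha(1-t)$ if the winner has promised her the good.

A *data regime* is a probability kernel from types to pairs of labels $(X,Y)$, which take values in standard Borel spaces. The Incumbent sees $X$ and the Challenger sees $Y$. They simultaneously choose *platforms*, which are measurable functions $x=x(X)$ and $y=y(Y)$ with values in $[0,1]$. Given her type and labels, a voter is promised the good by the Incumbent with probability $x$ and, independently, by the Challenger with probability $y$. Population shares equal these probabilities, so a platform costs $\mu(x)=\mathbb E[x]$. We identify functions that agree almost everywhere.

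Each voter sees the promises made to her and votes for the politician she prefers. The Incumbent wins with at least half of the votes. The winner's payoff is the budget $v\in(0,1]$ less the cost of the platform, and the loser's payoff is zero.

Define
$$
\ell=\frac{\alpha}{2(2-\alpha)},\qquad r=\frac{\alpha}{2(2+\alpha)},\qquad t_L=\tfrac12-\ell,\qquad t_R=\tfrac12+r .
$$
The *left swing voters* $L=(t_L,\frac12)$ support the Challenger unless only the Incumbent promises them the good. The *right swing voters* $R=(\frac12,t_R)$ support the Incumbent unless only the Challenger does. All other voters are *partisans*, whose votes do not depend on promises. The Incumbent's vote share is therefore $\frac12+M(x,y)$, where
$$
M(x,y)=\mathbb E\big[\mathbf 1_L\,x(1-y)-\mathbf 1_R\,y(1-x)\big]. \tag{1}
$$

### 3.3 Informed and uninformed politicians

The regime $X=Y=t$ is full information, and constant labels give no information. Senkov and Samsonov (2024, Propositions 1–3) find the following outcomes. An informed Incumbent serves a subset of $L$ of mass $v$ if $v<r$, and serves $R$ if $v>r$. An uninformed Incumbent serves each voter with probability
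$$
s=\frac{vr}{\ell-(\ell-r)v}.
$$
Welfare is higher in the uninformed scenario exactly when $v>\hat v\equiv\frac{\alpha^3+6\alpha^2+8\alpha}{32+16\alpha-2\alpha^3}$.

### 3.4 Social welfare of voters

An *allocation* is a measurable function $q:[0,1]\to[0,1]$, where $q(t)$ is the probability that type $t$ is served by the winner. We write
$$
c=\int_0^1q(t)\,dt,\qquad q_L=\int_Lq(t)\,dt,\qquad q_R=\int_Rq(t)\,dt .
$$
Whoever wins, the integral of voters' payoffs is $-\frac12+\alpha G(q)$, where
$$
G(q)=\int_0^1(1-t)q(t)\,dt .
$$
We call $G$ the *surplus*, and all welfare ratios refer to it. A planner with budget $v$ would serve $[0,v]$ and obtain $G^{FB}=v-v^2/2$.

### 3.5 Assumptions

The following two assumptions hold throughout.

**Assumption 1.** $0<\alpha<1$.

This is the assumption of the original model. It implies
$$
0<r<\tfrac16,\qquad r<\ell<3r<\tfrac12 . \tag{2}
$$

**Assumption 2.** Every platform costs at most $v$.

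Senkov and Samsonov instead give an overspending winner a negative payoff. Such promises are weakly dominated, and they are not used in the equilibria that these authors describe.

### 3.6 Solution concept

An *equilibrium* is a Nash equilibrium between the two politicians, in pure or mixed strategies. A mixed strategy is a Borel distribution over platforms in the $L^2$ norm. The surplus of an equilibrium is the expectation of $G$. Our bounds apply to every equilibrium that exists, and we construct the equilibria that attain them.

## 4 Analysis

We first determine which allocations a custodian can bring about.

**Proposition 1.** *An allocation $q$ arises in a pure-strategy equilibrium of some data regime if and only if*

- **(C1)** $c\le v$;
- **(C2)** $(1-v)\,q_L\ge v\,(r-q_R)$;
- **(C3)** *if $v<\ell$, then* $(1-2c)\min\{q_L+q_R,\ r\}\ge c\,(\ell-v)$;
- **(C4)** *if $c>\frac12$, then* $q_R>0$.

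*The Incumbent wins in every pure-strategy equilibrium. Each of these allocations can be obtained with binary labels.*

Binary labels amount to handing each politician a list of voters. Condition (C2) says that the Incumbent's list withstands a Challenger who spreads his budget at random. Condition (C3) keeps the Incumbent from preferring to spread her own money at random. The Challenger's list helps here: once he promises the good to a left swing voter, she can no longer buy that vote. If $v<\ell$, he cannot cover all such voters, which is why (C3) applies only then. Condition (C4) excludes a boundary case.

The next result restricts mixed equilibria and addresses multiplicity.

**Proposition 2.** *(i) In any equilibrium of any regime, with probability one, either the Incumbent wins and her allocation satisfies (C1)–(C3), or the Challenger wins and his allocation satisfies*
$$
c\le v,\qquad (1-v)\,q_R\ge v\,(\ell-q_L). \tag{3}
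$$
*(ii) Suppose that $q$ satisfies (C1)–(C4), that $q_L>0$ and $c\neq\frac12$, and that the inequality in (C3) is strict if $v<\ell$. Then there is a regime with binary labels in which every equilibrium yields $q$.*

We now define the best and the worst outcomes. If $v\ge\frac12$, let $c^*=v$ and $n^*=t_L$. If $v<\frac12$, let
$$
\theta=\max\Big\{\frac r{1-v},\frac{\ell-v}{1-2v}\Big\},\qquad
c^*=\min\Big\{v,\frac{r}{(\ell-v)^++2r}\Big\},\qquad
n^*=\min\{t_L,(1-\theta)v\},
$$
where $z^+=\max\{z,0\}$. In both cases, put
$$
S^*=[0,n^*]\cup[t_L,\ t_L+c^*-n^*],\qquad
\overline G=G(\mathbf 1_{S^*})=c^*-\frac{(c^*)^2}{2}-(c^*-n^*)(t_L-n^*).
$$
Thus $c^*$ is total spending, and $n^*$ is the part of it that reaches left partisans.

If $v\ge\frac12$, let $\underline G=r(1-r)/2$. If $v<\frac12$, let
$$
\kappa=\frac v{1-v},\qquad u_*=\min\Big\{r,\frac{1-\kappa}{2(1+\kappa^2)}\Big\},\qquad
\underline G=\frac{r(1-r)-(1-\kappa)u_*+(1+\kappa^2)u_*^2}{2}.
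$$

**Proposition 3 (main result).** *Under Assumptions 1 and 2, the following hold for every $v\in(0,1]$.*

1. *The set of equilibrium surpluses, over all data regimes, is exactly $[\underline G,\overline G]$. Each value is attained in pure strategies with binary labels. The only equilibrium allocation that attains $\overline G$ is $\mathbf 1_{S^*}$.*
2. *For each $\varepsilon>0$, some regime with binary labels has an equilibrium and yields at least $\overline G-\varepsilon$ in every equilibrium. If $v>\frac12$, the regime $X=Y=\mathbf 1\{t\le v\}$ yields $G^{FB}$ in every equilibrium.*
3. *$\overline G>\frac{15}{16}G^{FB}$, and no larger constant holds for all $\alpha$ and $v$. Moreover, $\overline G=G^{FB}$ if and only if $c^*=v$ and $n^*=t_L$.*
4. *Full information never attains $\overline G$, and neither does no information when $v<1$. If $v\ge\frac12$, the informed outcome has surplus $\underline G$.*

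Two obstacles separate the custodian from the planner. First, when $v<\frac12$, an Incumbent who spends the whole budget needs at least a share $\theta$ of her beneficiaries to be swing voters, and these may displace poorer partisans. Second, if $\alpha$ is close to one, left swing voters can be so numerous that no regime makes her spend the whole budget, so that $c^*<v$. Part 3 shows that the resulting loss is always below one sixteenth.

The two benchmarks can lose far more. At $v=\hat v$ they give the same surplus. As $\alpha\to1$, we have $\hat v\to15/46$, and this surplus tends to $5/72$, which is $529/2079\approx25.4\%$ of the planner's. Table 1 gives further values for $\alpha=0.9$.

| $v$ | Worst regime | Uninformed | Informed | Best regime |
|---|---|---|---|---|
| 0.1 | 9.2 | 21.3 | 57.9 to 90.4 | 98.8 |
| 0.3 | 13.9 | 27.4 | 25.7 | 100 |
| 0.6 | 15.6 | 43.2 | 15.6 | 100 |

*Table 1: Surplus as a percentage of $G^{FB}$ when $\alpha=0.9$. The range in the first row reflects multiple equilibria.*

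## 5 Discussion

A comparison of the two extremes suggests withholding voter data when the budget is large. Once coarse data are allowed, a large budget is the case in which data can fully align the winner's choice with the planner's. The harm comes from detail that lets politicians separate poor partisans from swing voters.

The proofs of Propositions 1 and 2 use only formula (1) and the inequalities $0<\ell\le\frac12$ and $r>0$. They therefore apply to any electorate that splits evenly on ideology, has swing voters on both sides, and has no mass of indifferent voters. The formulas and the constant in Proposition 3 use the uniform distribution and the linear valuation.

Our analysis has two limitations. The custodian is assumed to know voter types and to control all access to them. In addition, for $t_L+r<v\le\frac12$ the exact optimum requires giving the politicians different data. Appendix B proves this and shows that shared data still beat both benchmarks in that range, but we do not determine the best shared regime there.

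## Appendix

### A Proofs

A number used as an argument of $M$ denotes a constant function. By (1), $M$ is affine in each argument, nondecreasing in $x$ and nonincreasing in $y$. It also satisfies
$$
|M(x,y)-M(x',y')|\le \mathbb E|x-x'|+\mathbb E|y-y'|. \tag{4}
$$
Call a platform $x$ *safe* if $M(x,y)\ge0$ for every platform $y$. For an allocation $q$, write $\sigma=q_L+q_R$.

**Lemma 1.** *(a) Let $x^*,y^*$ be platforms and $c=\mu(x^*)$. Suppose there are $g>0$ and $h\ge0$ such that, for all platforms $x$ and $y$,*
$$
M(x,y^*)\le g\,(\mu(x)-c),\qquad M(x^*,y)\ge h\,(v-\mu(y)). \tag{5}
$$
*Then $(x^*,y^*)$ is an equilibrium in which the Incumbent wins.*

*(b) Let the labels take values in $\{0,1\}$, with $\mu(X)=c\le v=\mu(Y)$, and suppose that*
$$
M(X,Y)=0,\qquad M(0,Y)<0,\qquad M(c,Y)\le0\le M(X,v). \tag{6}
$$
*Then (5) holds for $(x^*,y^*)=(X,Y)$ with $h=M(X,0)/v$. If $M(c,Y)<0$ or $c=1$, then $X$ is the only platform of cost $c$ that wins against $Y$.*

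*Proof.* (a) The second inequality makes $x^*$ safe, so the Challenger cannot gain. The Incumbent earns $v-c\ge0$, and by the first inequality every cheaper platform loses.

(b) There are nonnegative numbers $g_0,g_1,h_0,h_1$ such that
$$
\begin{aligned}
M(x,Y)&=M(0,Y)+g_1c\,x(1)+g_0(1-c)\,x(0),\\
M(X,y)&=M(X,0)-h_1v\,y(1)-h_0(1-v)\,y(0).
\end{aligned}
$$
Take $g_0=0$ if $c=1$, and $h_0=0$ if $v=1$. From $M(X,Y)=0$ we get $g_1c=-M(0,Y)>0$ and $h_1v=M(X,0)$. It follows that
$$
M(c,Y)=c(1-c)(g_0-g_1),\qquad M(X,v)=v(1-v)(h_1-h_0).
$$
Hence $g_0\le g_1$ and $h_0\le h_1$, which gives (5) with $g=g_1$ and $h=h_1$. If $M(c,Y)<0$, then $g_0<g_1$, so a platform of cost $c$ with $x(0)>0$ loses. If $c=1$, only one platform has cost $c$. ∎

**Proof of Proposition 1.**

*Necessity.* Let $(x,y)$ be a pure-strategy equilibrium. If $M(x,y)<0$, then $\mu(y)>0$, and the Challenger wins more cheaply with $(1-\varepsilon)y$ for small $\varepsilon$. So the Incumbent wins. No platform of cost below $v$ can beat $x$, and hence $x$ is safe by (4). In particular,
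$$
0\le M(x,v)=(1-v)q_L-v(r-q_R),
$$
which is (C2) and implies $c>0$. Condition (C1) is Assumption 2.

Every platform cheaper than $x$ must lose against $y$. Apply this to $(1-\varepsilon)x$, to the constant $(1-\varepsilon)c$, and to $0$. Letting $\varepsilon\to0$ gives
$$
M(x,y)=0,\qquad M(c,y)\le0, \tag{7}
$$
and we also have $M(0,y)<0$.

Let $y_L=\mathbb E[\mathbf 1_Ly]$ and $y_R=\mathbb E[\mathbf 1_Ry]$. Then (7) reads
$$
z\equiv\mathbb E[\mathbf 1_Lx(1-y)]=\mathbb E[\mathbf 1_Ry(1-x)],\qquad c(\ell-y_L)\le(1-c)y_R .
$$
Since $y_L\le v-y_R$, the inequality gives $c(\ell-v)\le(1-2c)y_R$. Moreover, $y_R\le r$ and $y_R=z+\mathbb E[\mathbf 1_Rxy]\le q_L+q_R$. If $v<\ell$, then $c<\frac12$, and (C3) follows.

If $q_R=0$, then $z=y_R=-M(0,y)>0$. Since $z\le\ell-y_L$, we get $cz\le(1-c)z$, so $c\le\frac12$. This is (C4).

*Sufficiency.* Let $q$ satisfy (C1)–(C4). By (C2), $\sigma>0$. Give type $t$ the label $X=1$ with probability $q(t)$, and $X=0$ otherwise. Define
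$$
(z,e,f)=\begin{cases}
\big(\min\{q_L,r-q_R\},\ q_R,\ (\ell+q_R-v)^+\big)&\text{if }c\le\frac12,\\[2pt]
\big(0,\ \min\{q_R,v-\ell\},\ 0\big)&\text{if }c>\frac12.
\end{cases}
$$
Assign the Challenger's labels to swing voters as follows.

- In $L$, give $Y=0$ to mass $z$ of the voters with $X=1$ and to mass $f$ of those with $X=0$. The rest of $L$ gets $Y=1$.
- In $R$, give $Y=1$ to mass $z$ of the voters with $X=0$ and to mass $e$ of those with $X=1$. The rest of $R$ gets $Y=0$.

These masses are available. In particular, $f\le\ell-q_L$ because $\sigma\le v$.

The swing voters with $Y=1$ have mass $\ell+e-f=\min\{v,\ell+q_R\}$. Give $Y=1$ to just enough partisans to make $\mu(Y)=v$, and give $Y=0$ to the others. Partisans have mass $1-\ell-r$, so this is possible if $r-q_R\le1-v$. That inequality follows from (C2) and $q_L\le v$.

We now check (6). By construction, $M(X,Y)=z-z=0$, and $M(X,v)\ge0$ is (C2). Also,
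$$
M(0,Y)=-(z+e),\qquad M(c,Y)=c(z+f)-(1-c)(z+e).
$$
If $c>\frac12$, then $e>0$ by (C4) and $v>\ell$, and $M(c,Y)=-(1-c)e\le0$. If $c\le\frac12$, then $z+e=\min\{\sigma,r\}>0$ and
$$
M(c,Y)=c\max\{\ell-v,-q_R\}-(1-2c)\min\{\sigma,r\}. \tag{8}
$$
This is nonpositive, directly if $v\ge\ell$ and by (C3) otherwise. Lemma 1 completes the proof. ∎

**Proof of Proposition 2.** For $c,d\in[0,v]$, define
$$
V(c,d)=\max_{\mu(x)\le c}\ \min_{\mu(y)\le d}M(x,y)=\min_{\mu(y)\le d}\ \max_{\mu(x)\le c}M(x,y).
$$
The equality follows from Sion's (1958) minimax theorem, which applies to a function that is affine and continuous in each argument on a product of compact convex sets. Here the sets are compact, and $M$ is separately continuous, in the weak topology of $L^2$. The function $V$ is nondecreasing in $c$ and nonincreasing in $d$. It is continuous by (4), since platforms can be scaled down.

Fix an equilibrium. Let $\pi_I,\pi_C\ge0$ be its payoffs, and let $\tilde c,\tilde d$ be the independent random costs of the two platforms.

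*Step 1: $\pi_I=0$ or $\pi_C=0$.* We reduce the game to Bertrand undercutting. Suppose both payoffs are positive, so that $\tilde c,\tilde d<v$ almost surely.

If $V(c,d)\ge0$, the Incumbent has a platform of cost at most $c$ that wins whenever $\tilde d\le d$. If $V(c,d)<0$, the Challenger has a platform of cost at most $d$ that wins whenever $\tilde c\le c$. Taking suprema over such $d$ and such $c$, respectively, gives for all $c,d<v$
$$
\frac{\pi_I}{v-c}\ge\Pr\big(V(c,\tilde d)\ge0\big),\qquad
\frac{\pi_C}{v-d}\ge\Pr\big(V(\tilde c,d)<0\big). \tag{9}
$$
Almost every platform played is a best response. Evaluated at $\tilde c$ and $\tilde d$, the left sides of (9) are therefore conditional winning probabilities, and their expectations sum to one. The expectations of the right sides also sum to one. So (9) holds with equality at almost every realized cost.

Let $\eta=\min\{\pi_I,\pi_C\}/v>0$. Choose $c$ and $d$ at which equality holds and such that $\Pr(\tilde c<c)<\eta$ and $\Pr(\tilde d<d)<\eta$. This is possible because each of the last two conditions holds for a set of realized costs of positive probability. Both probabilities in (9) are then at least $\eta$.

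If $V(c,d)\ge0$, the event $V(\tilde c,d)<0$ requires $\tilde c<c$. If $V(c,d)<0$, the event $V(c,\tilde d)\ge0$ requires $\tilde d<d$. In either case one of the probabilities in (9) is below $\eta$, a contradiction.

*Step 2: if $\pi_C=0$, the Incumbent almost surely plays a cheapest safe platform.* Each platform of the Challenger with cost below $v$ loses almost surely. A countable set of these is dense among all his platforms. By (4), $x$ is almost surely safe. Being a best response, it is cheapest among safe platforms.

*Step 3: the case $\pi_C>0$.* Now $\pi_I=0$, so every safe platform costs $v$. The density argument of Step 2 shows that, almost surely, $M(x',y)\le0$ for all platforms $x'$. Taking $x'=v$ gives (3) for the Challenger's allocation.

Let $K$ be the event $M(x,1)<0$, which depends only on $x$. Outside $K$, the platform $x$ is safe, and hence a cheapest safe platform.

Fix a best response $y$ with $\mu(y)<v$ and $M(x',y)\le0$ for all platforms $x'$. Almost every $y$ is of this kind. For small $\varepsilon>0$, the function $(1-\varepsilon)y+\varepsilon$ is a platform, and it wins on all of $K$ because $M$ is affine. Letting $\varepsilon\to0$ gives $\pi_C\ge(v-\mu(y))\Pr(K)$. Since $y$ can win only on $K$, it must win almost surely on $K$. Thus, almost surely, the Incumbent wins only with a cheapest safe platform.

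*Step 4: a cheapest safe platform satisfies (C1)–(C3).* Let $x$ be such a platform, with cost $c\le v$. Safety gives (C2) and $c>0$. We have $V(c',v)<0$ for all $c'<c$, so $V(c,v)\le0$ by continuity. A minimax platform $y$ for $V(c,v)$ then satisfies $M(x,y)\le0$ and $M(c,y)\le0$. Since $x$ is safe, (7) holds, and (C3) was derived from (7) alone. This proves (i).

*Step 5: uniqueness.* Suppose that (5) holds with $h>0$, and that $x^*$ is the only platform of cost $c$ that wins against $y^*$. Then $x^*$ is the only cheapest safe platform.

If some equilibrium had $\pi_C>0$, then $\mu(y)<v$, and hence $M(x^*,y)>0$, almost surely. For small $\varepsilon$, the platform $(1-\varepsilon)x^*$ would win with positive probability. This gives $\pi_I>0$ and contradicts Step 1. By Step 2, the Incumbent therefore plays $x^*$ and wins in every equilibrium.

For (ii), take the regime built in the proof of Proposition 1. There $h=q_L/v>0$. If $c<\frac12$, then (8) is strictly negative. If $\frac12<c<1$, then $M(c,Y)=-(1-c)e<0$. In these cases, and when $c=1$, Lemma 1(b) supplies the hypotheses of this step. ∎

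**Proof of Proposition 3.**

*Step 1: preliminaries for $v<\frac12$.* Let $\psi(c)=c(\ell-v)^+/(1-2c)$ for $c\in[0,v]$. Conditions (C1) and (C3) together are equivalent to
$$
c\le c^*\quad\text{and}\quad\sigma\ge\psi(c). \tag{10}
$$
Also, $\psi(c^*)\le r$. By (2) and the inequality $(\ell-v)/(1-2v)\le\ell$,
$$
\theta v=\max\{\kappa r,\psi(v)\},\qquad \theta<\tfrac12,\qquad \theta\le\frac{\ell}{1-v}. \tag{11}
$$
Suppose $c^*<v$. Then $v<\ell$ and $r<\psi(v)<v/2$, so $\ell-v<3r-2r=r$. Hence $c^*=r/(\ell-v+2r)>\frac13$. It follows that $\ell>v>\frac13$ and $t_L<\frac16<(1-\theta)v$. We have shown that
$$
c^*<v\quad\Longrightarrow\quad n^*=t_L\ \text{ and }\ c^*>t_L+r. \tag{12}
$$

*Step 2: the allocation $\mathbf 1_{S^*}$ satisfies (C1)–(C4).* If $v\ge\frac12$, then $S^*=[0,v]$, and only (C2) needs an argument. Let $u=v-\frac12$. If $u\ge r$, then $q_R=r$ and (C2) holds. Otherwise $q_L=\ell>r$ and $q_R=u$, so
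$$
(1-v)q_L-v(r-q_R)\ge(\tfrac12-u)r-(\tfrac12+u)(r-u)=u(\tfrac12+u-2r)\ge0 .
$$
Now let $v<\frac12$. If $c^*=v$, then $\theta v\le r$ by (11), so $c^*-n^*=\max\{v-t_L,\theta v\}<\ell$. Thus $q_R=0$ and $q_L\ge\theta v$, which gives (C2) and (10). If $c^*<v$, then (12) gives $S^*=[0,c^*]$ and $q_L>r\ge\max\{\kappa r,\psi(c^*)\}$, with the same conclusion.

*Step 3: the upper bound.* Let $q$ satisfy either (C1)–(C3) or (3), and let $n=\int_0^{t_L}q$. We claim that $c\le c^*$ and $n\le n^*$. This is immediate for $v\ge\frac12$, so let $v<\frac12$. Note that $n\le\min\{t_L,c-\sigma\}$.

Suppose first that (C1)–(C3) hold. Then $c\le c^*$ and $\sigma\ge\psi(c)$ by (10). By (C2), $(1-v)\sigma\ge(1-v)q_L+vq_R\ge vr$, so $\sigma\ge\kappa r$. If $t_L\le v/2$, then $n^*=t_L\ge n$. If $t_L>v/2$, then
$$
\ell-v<\tfrac12(1-3v)<(1-2v)^2 .
$$
So $\psi'\le1$ on $[0,v]$, and
$$
n\le c-\max\{\kappa r,\psi(c)\}\le v-\max\{\kappa r,\psi(v)\}=(1-\theta)v .
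$$

Suppose next that (3) holds. Then $(1-v)\sigma\ge(1-v)q_R+vq_L\ge v\ell$, so $\sigma\ge\kappa\ell\ge\theta v$ by (11). Hence $n\le n^*$. Substituting $q_L\le v-q_R$ into (3) gives $v(\ell-v)\le(1-2v)q_R\le(1-2v)r$. Therefore $c^*=v\ge c$, and the claim is proved.

Let $Q(t)=\int_0^tq$ and $Q^*(t)=\int_0^t\mathbf 1_{S^*}$. The claim gives
$$
\begin{aligned}
Q(t)&\le\min\{t,n^*\}=Q^*(t)&&\text{for }t\le t_L,\\
Q(t)&\le\min\{n^*+t-t_L,\ c^*\}=Q^*(t)&&\text{for }t>t_L .
\end{aligned}
$$
Since $G(q)=\int_0^1Q(t)\,dt$, we obtain $G(q)\le\overline G$, with equality only if $q=\mathbf 1_{S^*}$. By Proposition 2(i), this bounds the surplus of every equilibrium.

*Step 4: the lower bound.* Again let $q$ satisfy either (C1)–(C3) or (3). All swing voters lie below $t_R$, so
$$
G(q)\ge\int_{t_R-\sigma}^{t_R}(1-t)\,dt=\sigma(\tfrac12-r)+\tfrac12\sigma^2. \tag{13}
$$
If $v\ge\frac12$, each of (C2) and (3) implies $\sigma\ge r$, and (13) gives $G(q)\ge\underline G$. The allocation $q_*=\mathbf 1_R$ attains this value and satisfies (C1)–(C4).

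Let $v<\frac12$. For $u\in[0,r]$, the set $T_u=[\frac12-\kappa u,\frac12]\cup[\frac12+u,t_R]$ has surplus
$$
\phi(u)=\tfrac12\big(r(1-r)-(1-\kappa)u+(1+\kappa^2)u^2\big).
$$
The minimum of $\phi$ on $[0,r]$ is $\phi(u_*)=\underline G$.

Under (C2), put $u=r-q_R$, so that $q_L\ge\kappa u$. Given $q_L$ and $q_R$, surplus is smallest when only the richest voters of $L$ and of $R$ are served. Hence $G(q)\ge\phi(u)$. Under (3), we have $\sigma\ge\kappa\ell$. Since $\ell(\frac12-r)=r/(2-\alpha)>r/2$, inequality (13) gives $G(q)\ge\frac12(\kappa r+\kappa^2r^2)=\phi(r)$.

It remains to check that $q_*=\mathbf 1_{T_{u_*}}$ satisfies (C1)–(C4). It meets (C2) with equality and costs $c=r-(1-\kappa)u_*\le r$. This gives (C1) when $v\ge r$. If $v<r$, then $\kappa<\frac15$ and $\frac{1-\kappa}{2(1+\kappa^2)}>\frac16>r$, so $u_*=r$ and $c=\kappa r<v$. Finally, $\min\{\sigma,r\}=c\ge\theta c\ge\psi(c)$ gives (C3), and (C4) is vacuous.

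*Step 5: intermediate values.* Start from $\mathbf 1_{S^*}$ and scale the service of partisans continuously down to zero. This lowers $c$ and leaves $q_L$ and $q_R$ fixed, so (C1)–(C4) are preserved.

For allocations that serve no partisans, $\sigma=c$, and (C1) and (C3) reduce to $c\le c^*$. Condition (C2) is linear, and (C4) is preserved by convex combinations. We may therefore continue along a straight line to $q_*$. Surplus varies continuously along this path from $\overline G$ to $\underline G$. Proposition 1 now completes the proof of part 1.

*Step 6: part 2.* If $v\le\frac12$, remove a small positive mass of left partisans from $S^*$, which is possible because $n^*>0$. The new allocation satisfies (C1)–(C4), has $q_L>0$ and $c<\frac12$, and makes (C3) strict. Proposition 2(ii) applies to it.

If $v>\frac12$, Proposition 2(ii) applies to $\mathbf 1_{[0,v]}$ itself. The construction has $z=f=0$ and $e=q_R$, so both lists contain the same swing voters. Choosing the same partisans as well gives $Y=X=\mathbf 1\{t\le v\}$.

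*Step 7: part 3.* The formula for $\overline G$ gives $\overline G=G^{FB}$ when $c^*=v$ and $n^*=t_L$. In the two remaining cases, $v<\frac12$ and $\overline G<G^{FB}$.

Suppose $c^*=v$ and $n^*=(1-\theta)v<t_L$. By (11), $t_L\le\frac12-\theta(1-v)$, so
$$
G^{FB}-\overline G=\theta v\big(t_L-(1-\theta)v\big)\le\theta(\tfrac12-\theta)\,v(1-2v)\le\frac{v(1-2v)}{16}<\frac{G^{FB}}{16}.
$$
Suppose $c^*<v$. By (12), $\overline G=c^*(1-c^*/2)$. Using (2),
$$
\frac{\overline G}{G^{FB}}\ge\frac{c^*}{v}=\frac{r}{v(\ell+2r-v)}\ge\frac{4r}{(\ell+2r)^2}>\frac{4}{25r}>\frac{24}{25}>\frac{15}{16}.
$$
For sharpness, take $\alpha=\frac23$, so that $\ell=t_L=\frac14$ and $r=\frac18$. As $v\to0$, we have $c^*=v$ and $\theta\to\frac14$. Hence $(G^{FB}-\overline G)/G^{FB}\to\frac1{16}$.

*Step 8: part 4.* Under full information, a best response that wins with positive probability serves no partisans, since dropping them saves money and changes no votes. But $S^*$ contains a mass $n^*>0$ of partisans. Under no information, the winner's allocation is constant, whereas $\mathbf 1_{S^*}$ is not constant when $v<1$. By part 1, neither regime attains $\overline G$. Finally, for $v\ge\frac12$ the informed outcome is $\mathbf 1_R$, whose surplus is $r(1-r)/2=\underline G$. ∎

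### B Extension: politicians with the same data

A regulator may be required to treat the candidates alike. Call a regime *shared* if $X=Y$. Both benchmark scenarios are shared.

**Proposition 4.** *(i) If $v\le t_L+r$ or $v>\frac12$, a shared regime with at most three labels attains $\overline G$ in a pure-strategy equilibrium. For each $\varepsilon>0$, some shared regime with at most three labels has an equilibrium and yields at least $\overline G-\varepsilon$ in every equilibrium.*

*(ii) If $t_L+r<v\le\frac12$, no equilibrium of a shared regime attains $\overline G$. However, some shared regime with two labels has a pure-strategy equilibrium that is strictly better for voters than both benchmark outcomes.*

*Proof.* (i) For $v>\frac12$, see Proposition 3. Let $v\le t_L+r$, which is below $\frac12$. By (12), $c^*=v$. So $S^*$ has $q_R=0$ and $q_L=\max\{v-t_L,\theta v\}\le r$. Put $\lambda=q_L/v\in[\theta,1)$, and form three groups.

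- Group $A$ is $S^*$ and has mass $v$.
- Group $B$ also has mass $v$. It contains mass $q_L$ of $R$, mass $\min\{\ell,v\}-q_L>0$ of $L\setminus A$, and mass $(v-\ell)^+$ of right partisans. There are enough of the latter because $v-\ell<\frac12-r$.
- Group $D$ contains the remaining mass $1-2v$.

The shares of left and right swing voters in $D$ are
$$
a_D=\frac{(\ell-v)^+}{1-2v},\qquad b_D=\frac{r-\lambda v}{1-2v}.
$$
Both are at most $\lambda$, because $\lambda\ge\theta$.

For a small $\delta\ge0$, exchange mass $\delta v$ of the partisans in $A$ with left swing voters in $B$. Let $x^*=\frac{\lambda}{\lambda+\delta}\mathbf 1_A$ and $y^*=\mathbf 1_B$. Writing $x_A$ for the value of $x$ on $A$, and so on, we have
$$
\begin{aligned}
M(x,y^*)&=(\lambda+\delta)v\,x_A-\lambda v(1-x_B)+a_D(1-2v)x_D\le(\lambda+\delta)\big(\mu(x)-\mu(x^*)\big),\\
M(x^*,y)&=\lambda v(1-y_A)-\lambda v\,y_B-b_D(1-2v)y_D\ge\lambda\big(v-\mu(y)\big).
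\end{aligned}
$$
By Lemma 1(a), $(x^*,y^*)$ is an equilibrium. For $\delta=0$, it yields $\overline G$. For $\delta>0$, the first inequality is strict unless $x_B=x_D=0$, so Step 5 in the proof of Proposition 2 makes the outcome unique. Its surplus tends to $\overline G$ as $\delta\to0$.

(ii) In this range, $S^*$ has $q_R=0$ and $q_L>r$. Suppose that an equilibrium of a shared regime attains $\overline G$. The winner's allocation is then $\mathbf 1_{S^*}$ almost surely. The Challenger cannot win without serving $R$. By Steps 2 and 3 in the proof of Proposition 2, some cheapest safe platform $x$ therefore induces $\mathbf 1_{S^*}$. Since this allocation takes only the values $0$ and $1$, we have $x=\mathbf 1_A$ for a set $A$ of labels.

Let $a$ and $b$ be the conditional probabilities of $L$ and $R$ given the label. Then $b=0$ on $A$, and
$$
M(x,y)=\mathbb E[\mathbf 1_A\,a(1-y)]-\mathbb E[\mathbf 1_{A^c}\,b\,y].
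$$
If $\mu(x)<v$, the Challenger wins by covering $A$ and spreading his remaining budget evenly outside it. So $\mu(x)=v$. Let $\beta>0$ be the essential supremum of $b$. We must have $a\ge\beta$ on $A$. Otherwise the Challenger could start from $y=\mathbf 1_A$, where $M=0$, and win by moving a little spending from labels in $A$ to labels outside it on which $b$ exceeds those values of $a$.

We now use a leveling argument in the spirit of Groseclose and Snyder (1996). For $0<\nu\le\beta$, let $x_\nu=\nu/a$ on $A$. Outside $A$, let $x_\nu=1-\nu/b$ where $b>\nu$, and $x_\nu=0$ elsewhere. For every platform $y$,
$$
M(x_\nu,y)\ge\nu\,\mathbb E[\mathbf 1_A(1-y)]-\nu\,\mathbb E[\mathbf 1_{A^c}\,y]=\nu\,(v-\mu(y))\ge0 .
$$
Because $x$ is a cheapest safe platform, this implies $\mu(x_\nu)\ge v$. For $\nu=\beta$, it forces $a=\beta$ on $A$, so $\beta=q_L/v$. Now take $\nu=\rho\beta$ with $r/q_L<\rho<1$. Since $\mathbb E[b]=r$, Markov's inequality gives
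$$
\mu(x_\nu)\le\rho v+(1-\rho)\Pr(b>\rho\beta)\le\rho v+(1-\rho)\frac{rv}{\rho q_L}<v,
$$
a contradiction.

It remains to improve on the benchmarks. Since $v>r$, their surpluses are $s/2$ and $r(1-r)/2$.

First reveal only whether $t\le t_R$. Spending on the voters above $t_R$ has no effect. If the politicians serve the others at rates $x$ and $y$, then $M=\ell x(1-y)-ry(1-x)$, which is strictly increasing in $x$ and decreasing in $y$. An equilibrium is given by $y=v/t_R$ and the rate $x$ that solves $M=0$. The Incumbent spends
$$
c=\frac{vr}{\ell-(\ell-r)v/t_R}\in(s,v],
$$
and the surplus is $c(1-t_R/2)>c/2>s/2$. Moreover, $c\ge r$ whenever $v\ge\ell t_R/(\frac12+\ell)=(1+\alpha)r$. So this regime beats both benchmarks if $v\ge2r$.

If $v<2r$, consider also the regime $X=Y=\mathbf 1_A$ with $A=[0,v-r]\cup R$. We have $M(X,Y)=0$, $M(0,Y)=-r$ and $M(X,v)\ge0$. Since $v-r>t_L$,
$$
M(v,Y)=v(\tfrac12-v+r)-(1-v)r=(1-2v)(\tfrac v2-r)<0 .
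$$
By Lemma 1, serving $A$ is an equilibrium outcome. It beats the informed outcome, because $A$ contains $R$ and has larger mass. The better of the two regimes therefore beats both benchmarks. ∎
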